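# The Exact Query–Regret Tradeoff in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that repeatedly plays an unknown zero-sum Markov game against an arbitrary opponent and sees a reward only when it queries it. In bandits, querying is expensive when optimal arms are tied. In a game with a mixed equilibrium such ties are unavoidable, and we determine their exact price. For almost every game, the optimal regret over $T$ episodes with $B$ queries is $(c+o(1))\,T/B$, whenever $B\to\infty$ and $B\ln B=o(T)$. The constant $c$ solves an experimental design problem that involves only the positive eigenvalues of a rescaled Hessian of the game's value. In particular, small errors in directions where the value is concave cost nothing. The lower bound holds for all strategies and is attained by a projected gradient method.

## 1 Introduction

In a bandit problem with queried rewards, an agent plays an arm in every round and decides separately whether to observe the reward. With $B$ queries in $T$ rounds, the worst-case regret is of order $T/\sqrt B$ (Efroni et al., 2021). Merlis, Efroni and Mannor (2021) located the difficulty at instances with tied optimal arms. A unique optimal arm requires logarithmically many queries, while ties require more. They asked how this picture changes in reinforcement learning and in environments with adversarial elements.

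Tied bandit instances form a null set. This is no longer true once the environment contains an opponent. At a mixed equilibrium, the opponent makes several of the agent's actions exactly equally good, and it can restore the tie after any small change of the rewards. It can also exploit every error in the agent's mixing probabilities. Such situations are common when feedback is costly.

**Example 1 (Inspection).** A platform chooses which channel to monitor while a fraudster chooses which one to use. Both choices eventually appear in the logs, but measuring the damage requires an audit.

**Example 2 (Red teaming).** A dialogue system faces an attacker over several turns. The transcript is free, but a human must be paid to judge it.

In this work, we find the exact tradeoff between queries and regret in finite zero-sum Markov games, where regret is measured against the value of the game. For almost every game, it is
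$$\text{regret}\times\text{queries}\;\sim\;c\,T$$
with an explicit constant $c$, which is positive exactly when the agent must randomize on the equilibrium path. Table 1 summarizes the results.

*Lower bounds.* In Section 4, we show that no strategy improves on $c$ outside a null set of games. This holds even if the transitions are known and the budget is met only in expectation. We also show that multiple optimal *strategies* bring back the rate $T/\sqrt B$.

*Upper bounds.* In Section 5, we present Curvature-Aware Model Ascent (CAMA). It knows neither the rewards nor the transitions, never exceeds its budget, and attains $c$. Its guarantee also covers logarithmic and smaller budgets.

**Table 1.** Summary of results. The first two lower bounds hold as limits superior.

| Feedback | Games | Lower bound | Upper bound (CAMA) |
|---|---|---|---|
| Budget $B$ | almost all | $(c-o(1))\,T/B$ | $(c+o(1))\,T/B$ |
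| Price $\kappa$ per query | almost all | $(2\sqrt c-o(1))\sqrt{\kappa T}$ | $(2\sqrt c+o(1))\sqrt{\kappa T}$ |
| Budget $B$ | near a matrix game with multiple optimal strategies | $\Omega(T/\sqrt B)$ | not addressed |

**Related Work.** With unlimited feedback, O'Donoghue et al. (2021) obtained $\tilde O(\sqrt T)$ regret against the value of a matrix game. The closest results to ours are those of Maiti et al. (2025), who showed that reacting to the opponent's actions gives polylogarithmic regret under full-matrix feedback and in $2\times2$ bandit games, and of Zhang (2026), who extended this to all matrix games with bandit feedback. These works do not restrict queries or identify leading constants. The literature on payoff queries (e.g., Fearnley et al., 2015) concerns computing an equilibrium, which our agent never needs to do accurately.

We use several classical ideas. The opponent in our lower bound, and the martingale estimate that accompanies it, come from Aumann and Maschler (1995). Securing a concave function of unknown payoffs without observing them is an application of Blackwell (1956) that is central to the same theory. We implement it by online gradient steps, as in Abernethy et al. (2011). We treat unexplored cells as in R-max (Brafman and Tennenholtz, 2002). Sums of positive eigenvalues also arise in Gaussian persuasion (Tamura, 2018).

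## 2 Setting

The states are divided into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, followed by a terminal state. At a state $s$, the agent and the opponent simultaneously choose actions $a$ and $b$. We call $z=(s,a,b)$ a *cell*, and there are $N<\infty$ cells. A cell generates a Bernoulli reward with mean $r_z\in(0,1)$ and variance $\sigma_z^2=r_z(1-r_z)$. Independently, it generates a state in the next layer from a distribution $P_z$. The agent always sees states and actions, but it sees the reward only if it queries it. We write $\theta_z=(r_z,P_z)$.

The interaction lasts $T$ episodes, and a strategy may depend on $T$. The opponent knows the game and the strategy. It may use the entire past, but not the agent's current action.

Let $\mathrm{val}$ denote the value of a matrix game. State values vanish at the terminal state and satisfy
$$Q_s(a,b)=r_z+P_z\cdot v,\qquad v(s)=\mathrm{val}(Q_s).\tag{1}$$
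For fixed $P$, write $V(r)=v(s_1)$. If $z_{t,h}$ is the cell visited at step $h$ of episode $t$, the regret is
$$\mathrm{Reg}_T(r)=\sup_{\text{opponents}}\ \mathbb E\sum_{t=1}^T\Big(V(r)-\sum_{h=1}^H r_{z_{t,h}}\Big).$$
The *query-aware regret* $\mathrm{Reg}^\kappa_T(r)$ adds a price $\kappa$ per query inside the expectation. We denote by $B^q_T(r)$ the supremum over opponents of the expected number of queries.

**Definition 1.** A matrix is *regular* if each player has a unique optimal strategy. A game is regular if every $Q_s$ is regular. Its *path* $Y$ is the set of cells $z$ whose probability $d(z)$ of being visited under optimal play is positive.

For every $P$, almost every $r$ is regular. Near a regular $r$, the function $V$ is smooth and depends only on the rewards in $Y$ (Appendix A.1). We denote its Hessian by $\Gamma\in\mathbb R^{Y\times Y}$.

## 3 Failures of Existing Approaches

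We first explain informally why known methods do not reach the optimal tradeoff.

**Failure of estimating the equilibrium.** With $B$ queries, the optimal mixing probabilities can be found up to an error of order $1/\sqrt B$. A best-responding opponent turns this error into a loss of the same order in every episode. Optimism does not help: Maiti et al. (2025) prove that both approaches have regret $\Omega(\sqrt T)$ even with unlimited feedback.

**Failure of confidence-based querying.** The algorithm of Merlis et al. (2021) saves queries by separating the best action from the rest, which cannot be done at a mixed equilibrium. Its fallback, like the rule of Efroni et al. (2021), is to equalize confidence widths. Example 3 shows that this can waste half of the budget in a $2\times2$ game.

**Failure of subsampling.** One can run the algorithm of Zhang (2026) on a random subset of about $B$ rounds. For matrix games, this already indicates the order $T/B$ up to logarithmic factors, and we do not claim that order as new. However, subsampling spreads the queries over the whole horizon and allocates them by how often cells are visited. The optimal strategy queries early and allocates by curvature.

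## 4 Lower Bounds

We begin with the constant. For a symmetric matrix $M$, let $M_+$ be obtained by setting its negative eigenvalues to zero. For a regular game and an allocation $w\in(0,\infty)^Y$, define
$$\Sigma_w=\mathrm{diag}\Big(\frac{\sigma_z^2}{w_z}\Big),\qquad \varphi(w)=\frac12\,\mathrm{tr}\big(\Sigma_w^{1/2}\,\Gamma\,\Sigma_w^{1/2}\big)_+,\qquad c(r)=\inf_{\sum_z w_z=1}\varphi(w).$$
The function $\varphi$ has two dual descriptions. The first drives the upper bound, and the second drives the lower bound.

**Lemma 1.** *For a matrix $U$ of full column rank with $U^\top\Gamma U\succeq0$, let*
$$\varphi_U(w)=\tfrac12\mathrm{tr}\big[(U^\top\Gamma U)(U^\top\Sigma_w^{-1}U)^{-1}\big],$$
*with $\varphi_U=0$ if $U$ has no columns. Then*
$$\varphi(w)=\min_{D\succeq0,\ D\succeq\Gamma}\tfrac12\mathrm{tr}(D\Sigma_w)=\max_U\varphi_U(w).$$
*The functions $\varphi_U$ and $\varphi$ are convex and differentiable. If $U$ attains the maximum at $w$, then $\nabla\varphi_U(w)=\nabla\varphi(w)$.*

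**Proposition 2.** *In a regular game, $c(r)>0$ if and only if the agent's optimal strategy is mixed at some state of the path.*

Both statements are proved in Appendix A.1.

### 4.1 Asymptotic Lower Bounds

**Theorem 1.** *Fix $P$ and a strategy, which may know $P$. Let $B=B_T$ satisfy $B\to\infty$ and $B=o(T)$. Then, for almost every $r$, the following hold:*

1. *For the price $\kappa=T/B^2$,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T^\kappa(r)}{\sqrt{\kappa T}}\ge2\sqrt{c(r)}.$$
2. *If $\limsup_T B_T^q(r)/B\le1$, then*
$$\limsup_{T\to\infty}\frac BT\,\mathrm{Reg}_T(r)\ge c(r).$$

The proof is in Appendix A.2. No consistency assumption is needed. A null set must be excluded, since a strategy can be tailored to one particular game.

The idea is to draw $r$ at random from a subspace along which $V$ is convex, and to let the opponent play optimally for the posterior mean. The agent then loses the Jensen gap of $V$ in every episode, and this gap is a weighted posterior variance. Lemma 1 supplies a single subspace that is hard for all allocations at once, so adaptive querying does not help.

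**Example 3 (Matching pennies).** Let $H=1$, $r_{11}=r_{22}=p>1/2$ and $r_{12}=r_{21}=1-p$. Near this game,
$$V=\frac{r_{11}r_{22}-r_{12}r_{21}}{r_{11}+r_{22}-r_{12}-r_{21}}.$$
Under a perturbation $e$, the quadratic term of $V$ is $\big[(e_{12}-e_{21})^2-(e_{11}-e_{22})^2\big]/(16p-8)$. Hence
$$\varphi(w)=\frac{p(1-p)}{16p-8}\Big(\frac1{w_{12}}+\frac1{w_{21}}\Big),\qquad c=\frac{p(1-p)}{4p-2}.$$
All four cells are visited equally often and have the same variance. Nevertheless, almost the entire budget should go to the two cells in which the agent does badly. Uniform querying doubles the constant.

### 4.2 Lower Bounds for Multiple Optimal Strategies

The distinction of Merlis et al. (2021) between unique and multiple optima persists in games, at the level of mixed strategies (see Appendix A.3 for the proof).

**Proposition 3.** *Let $H=1$, and suppose that the agent has more than one optimal strategy at $r$. There is $\alpha>0$ with the following property. For all large $T$, all $B\ge1$ and every strategy that makes at most $B$ queries, some $r'$ with $\|r'-r\|_\infty\le B^{-1/2}$ has $\mathrm{Reg}_T(r')\ge\alpha T/\sqrt B$.*

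## 5 Upper Bounds

Since the agent sees all states and actions, it can compute what it would have earned under any candidate reward vector. It can therefore keep a working model, play optimally for it, and move the model toward candidates under which it is falling behind. This secures any *concave* function lying below $V$, for all candidates simultaneously and without queries.

Given an estimate $\hat r$, such a function is locally
$$V(r)-\tfrac12(r-\hat r)^\top D(r-\hat r),\qquad D\succeq0,\quad D\succ\Gamma.$$
If cell $z$ was queried $w_zB$ times, the expected shortfall per episode is $\mathrm{tr}(D\Sigma_w)/(2B)$. Optimizing over $D$ and $w$ gives $c/B$.

The remaining difficulty is that the opponent controls which cells can be queried. It may withhold cells forever, or reveal them after the budget has been spent on the wrong game. We will show that such delays earn the agent a surplus that pays for the missing information.

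**Restricted games.** For a set $K$ of cells, the *game restricted to $K$* ends at the first cell outside $K$. If this happens at step $h$, the agent receives the maximal remaining payoff $H-h+1$. We solve restricted games by the recursion (1), with a fixed tie-breaking rule, and write $Q^K_s$ and $v^K$ for their matrices and values.

**Parameters.** Let
$$\delta=\min\Big\{B,\frac{T}{B\ln B}\Big\}^{-1/20},\qquad\rho=\delta^5,\qquad n=\lceil\delta^4T\rceil.$$
Let $m$ be the smallest power of two that is at least $\rho^{-2}\ln B$, and let $\bar k$ be the largest power of two that is at most $\delta B$. For large $T$, we have $m\le\bar k$ and $2N\delta\le1$. Otherwise, the agent plays arbitrarily and never queries.

A cell is *known* once it has been visited $m$ times, and $K$ denotes the set of cells known at the start of the current episode. The *coarse estimate* $\tilde\theta_z=(\tilde r_z,\tilde P_z)$ averages the first $m$ samples of $z$. The *coarse game* is $\tilde\theta$ restricted to $K$. We denote by $\hat Y$ the set of known cells that its equilibrium visits with positive probability.

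---

**Subroutine** $\mathrm{Ascent}(Y',\hat\theta,D,\eta)$

Let $\Theta$ be the set of models $\theta'=(r'_z,P'_z)_{z\in Y'}$ with $\|\theta'_z-\tilde\theta_z\|_\infty\le2\rho$, in which each $P'_z$ is a distribution on the support of $\tilde P_z$. Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. Start from $\Pi_\Theta(\hat\theta)$, and in each episode $t$ do the following.

1. Extend the working model $\theta_t$ by $\tilde\theta$ on $K\setminus Y'$. Solve this game restricted to $K$, obtaining values $v_t$ and equilibrium visit probabilities $d_t$.
2. Play its optimal policy. Set $\chi_t(z)=1$ for the cells visited before the first unknown cell, and $\chi_t(z)=0$ for all others.
3. With $g_t(z)=(d_t(z)-\chi_t(z))\,(1,v_t)$ for $z\in Y'$, update
$$\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta\,[\,g_t-D(\theta_t-\hat\theta)\,]\big).$$

**Algorithm 1: Curvature-Aware Model Ascent (CAMA)**

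1. *Pilot queries.* Query the first $\bar k$ visits of every cell.
2. *Pilot blocks.* Let $k$ be the largest power of two that exceeds neither $\bar k$ nor the visit count of any cell in $\hat Y$. Run $\mathrm{Ascent}(\hat Y,\hat\theta^k,I/\delta,1/k)$, where $\hat\theta^k$ averages the first $k$ samples of each cell. Start a new block whenever $K$ or $k$ changes. Continue until the final block begins.
3. *Design.* After episode $n$, set $Y^\circ=\hat Y$. Let $\hat\Gamma$ be the Hessian of the coarse game's value in the rewards of $Y^\circ$, or zero if a matrix on its path is not regular. Define $\hat\varphi$ using $\hat\Gamma$ and the variances $\max\{\tilde r_z(1-\tilde r_z),\delta\}$. Choose
$$w\in\arg\min\Big\{\hat\varphi(w):\ w_z\ge\delta,\ \sum_zw_z\le1-N\delta\Big\},$$
and let $\hat D$ attain the minimum in Lemma 1 for $\hat\varphi(w)$.
4. *Main queries.* For each $z\in Y^\circ$, query its next $\lfloor w_zB\rfloor$ visits to form an average $\hat r_z$. Use its next $n$ observed transitions to form $\hat P_z$.
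5. *Final block.* Once all these samples are collected, run
$$\mathrm{Ascent}\big(Y^\circ,\ (\hat r,\hat P),\ (\hat D+\delta^2I)\oplus\delta^{-3}I,\ 1/\sqrt{BT}\big)$$
until the end. The two diagonal blocks act on rewards and transitions, respectively.

---

**Theorem 2.** *Let $B\to\infty$ and $B\ln B=o(T)$. For every $P$ and almost every $r$, the following hold:*

1. *CAMA makes at most $B$ queries, and*
$$\mathrm{Reg}_T(r)\le(c(r)+o(1))\,\frac TB.$$
2. *If the design step instead minimizes $\hat\varphi(w)+\sum_zw_z$ over $\delta\le w_z\le1/\delta$, then for $\kappa=T/B^2$,*
$$\mathrm{Reg}^\kappa_T(r)\le\big(2\sqrt{c(r)}+o(1)\big)\sqrt{\kappa T}.$$

The proof is in Appendix B.

### 5.1 Discussion and Comparisons

Theorems 1 and 2 match, including the constant. A fixed price $\kappa>0$ corresponds to $B=\sqrt{T/\kappa}$. Mixed equilibria therefore have query-aware regret of order $\sqrt T$. This lies between the logarithmic rate of bandits with a unique optimal arm and the worst-case rate $T^{2/3}$.

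The condition $B\ln B=o(T)$ cannot be removed in general. A bandit with a unique optimal arm has $c=0$, yet regret of order $\ln T$ is unavoidable (Lai and Robbins, 1985).

If $\Gamma$ were positive semidefinite, as it is in a smooth single-agent problem with linear rewards, $c$ would be the value of a classical weighted A-optimal design. The opponent adds concave directions, and the agent handles these by watching the opponent's actions.

Each episode of CAMA requires one linear program per state and one projection onto a polytope. The design step is a single convex program.

## 6 Summary and Future Work

We determined the asymptotically optimal tradeoff between reward queries and regret for almost every finite zero-sum Markov game. It is governed by the convex part of the curvature of the value, which also identifies the rewards worth querying.

Our guarantees are asymptotic and use a known horizon. We expect an anytime budget $B(t)$ of regular sublinear growth to give regret $c\sum_t1/B(t)$, but we have not proved this. We have also not combined the optimal constant with an optimal worst-case bound.

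Two further regimes appear to need new ideas. When $B$ is proportional to $T$, the noise in the opponent's actions should enter the constant. When rewards share parameters, cells off the path become informative, and the design must account for the regret of visiting them.

## References

- J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- H. Bohnenblust, S. Karlin and L. Shapley. Solutions of discrete, two-person games. *Contributions to the Theory of Games I*, 1950.
- R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- Y. Efroni, N. Merlis, A. Saha and S. Mannor. Confidence-budget matching for sequential budgeted learning. ICML, 2021.
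- J. Fearnley, M. Gairing, P. Goldberg and R. Savani. Learning equilibria of games via payoff queries. *JMLR*, 2015.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- A. Maiti, K. Jamieson and L. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233, 2025.
- N. Merlis, Y. Efroni and S. Mannor. Query-reward tradeoffs in multi-armed bandits. arXiv:2110.05724, 2021.
- B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. UAI, 2021.
- W. Tamura. Bayesian persuasion with quadratic preferences. Working paper, 2018.
- H. Van Trees. *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.
- Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.
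- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Lower Bounds

### A.1 Regular Games, Lemma 1 and Proposition 2

We use the following results of Bohnenblust et al. (1950). Regular matrices form an open dense set. If $Q$ is regular with optimal strategies $x$ and $y$, their supports $I$ and $J$ have equal size. Moreover, every row outside $I$ earns strictly less than the value against $y$, and every column outside $J$ concedes strictly more than the value against $x$.

The bordered matrix $\begin{pmatrix}Q_{IJ}&\mathbf 1\\\mathbf 1^\top&0\end{pmatrix}$ is then invertible. Indeed, suppose that $Q_{IJ}u+\lambda\mathbf 1=0$ and $\mathbf 1^\top u=0$. Multiplying by $x$ gives $\lambda=0$. Thus $y+\varepsilon u$ is optimal for small $\varepsilon$, so $u=0$. It follows that near $Q$ the supports are constant, the strategies and the value are smooth functions of $Q_{IJ}$, and $\nabla\mathrm{val}=xy^\top$.

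Non-regular matrices form a nowhere dense semialgebraic set, which is therefore null. Given the rewards of later layers, $Q_s$ is a translate of the reward matrix at $s$. By Fubini's theorem, almost every $r$ is regular.

Now perturb a regular game slightly, without enlarging the support of $P_z$ for any $z\in Y$. By backward induction, the path stays the same and the value is a smooth function $f$ of $(\theta_z)_{z\in Y}$. Along such perturbations, the chain rule gives
$$\nabla_{\theta_z}f=d(z)\,(1,v).\tag{2}$$

**Proof of Lemma 1.** Write $\Sigma=\Sigma_w$ and $M=\Sigma^{1/2}\Gamma\Sigma^{1/2}$. Let $\Pi$ be the orthogonal projection onto the range of $\Sigma^{-1/2}U$. For every feasible $D$,
$$2\varphi_U(w)=\mathrm{tr}(\Pi M)\le\mathrm{tr}(\Pi\,\Sigma^{1/2}D\Sigma^{1/2})\le\mathrm{tr}(D\Sigma).$$
Take $D=\Sigma^{-1/2}M_+\Sigma^{-1/2}$, and let the columns of $\Sigma^{-1/2}U$ be orthonormal eigenvectors spanning the positive eigenspaces of $M$. Both ends then equal $\mathrm{tr}M_+$, which proves the two formulas.

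The matrix $\Sigma_w^{-1}$ is linear in $w$, and $X\mapsto\mathrm{tr}(AX^{-1})$ is convex on positive definite matrices when $A\succeq0$. Hence each $\varphi_U$ is convex, and so is $\varphi$. Finally, for the optimal $U$ and $D$ at $w$, the function $\varphi$ lies between the smooth functions $\varphi_U$ and $w'\mapsto\frac12\mathrm{tr}(D\Sigma_{w'})$, which touch at $w$. So $\varphi$ is differentiable at $w$, with the same gradient. ∎

**Proof of Proposition 2.** If play on the path is pure, then $V$ is locally affine and $c=0$.

Otherwise, take a mixed state $s$ on the path, and let $G$ be the $I\times J$ block of $Q_s-v(s)\mathbf 1\mathbf 1^\top$. Then $x^\top G=0$ and $Gy=0$. Pick $\beta\ne0$ with $\mathbf 1^\top\beta=0$. Since the bordered matrix is invertible, $G\beta$ is not a constant vector. Hence some $\alpha$ with $\mathbf 1^\top\alpha=0$ satisfies $\alpha^\top G\beta<0$.

Add $\varepsilon(G\beta\mathbf 1^\top+\mathbf 1\alpha^\top G)$ to the rewards of this block. The payoff of distributions $x'$ on $I$ and $y'$ on $J$ becomes
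$$v(s)+(x'+\varepsilon\alpha)^\top G(y'+\varepsilon\beta)-\varepsilon^2\alpha^\top G\beta.$$
For small $\varepsilon$, the pair $(x-\varepsilon\alpha,\,y-\varepsilon\beta)$ is thus an equilibrium, with value $v(s)-\varepsilon^2\alpha^\top G\beta$. The derivative of $V$ with respect to $v(s)$ is the probability of reaching $s$, which is positive. So $\Gamma$ has a positive eigenvalue. By the first formula in Lemma 1, $\varphi$ is nonincreasing in each coordinate, and therefore $c\ge\varphi(\mathbf 1)>0$. ∎

### A.2 Proof of Theorem 1

**Lemma 4.** *Fix a strategy and a prior on $r$. Let $\bar r_t$ be the posterior mean of $r$ given the states and actions of the first $t-1$ episodes. Suppose that in episode $t$ the opponent plays optimally for the game $\bar r_t$. Then the expected regret, averaged over the prior, is at least*
$$\sum_{t=1}^T\mathbb E\big[V(r)-V(\bar r_t)\big]-\sqrt{HT\,\mathbb E\|r-\bar r_1\|^2}.$$

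*Proof.* The opponent is well defined by recursion on $t$. Let $\chi_t$ be the indicator vector of the $H$ cells visited in episode $t$. Whatever the agent knows, the opponent's policy ensures that $\mathbb E\langle\bar r_t,\chi_t\rangle\le\mathbb EV(\bar r_t)$. Since $\chi_t$ is part of the data that define $\bar r_{t+1}$,
$$\mathbb E\langle r-\bar r_t,\chi_t\rangle=\mathbb E\langle\bar r_{t+1}-\bar r_t,\chi_t\rangle\le\sqrt H\,\mathbb E\|\bar r_{t+1}-\bar r_t\|.$$
Sum over $t$, and apply the Cauchy–Schwarz inequality and the orthogonality of martingale increments. ∎

We also use the matrix van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). Let $\xi$ have a compactly supported $C^1$ density $\pi$ with finite Fisher information matrix $\mathcal J(\pi)$. Suppose that the data take finitely many values, with positive probabilities that are smooth in $\xi$, and have Fisher information $\mathcal I(\xi)$. Then every estimator $\hat\xi$ satisfies
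$$\mathbb E(\hat\xi-\xi)(\hat\xi-\xi)^\top\succeq\big(\mathbb E\,\mathcal I(\xi)+\mathcal J(\pi)\big)^{-1}.\tag{3}$$

**Proof of Part 1.** Note that $\sqrt{\kappa T}=T/B$. The function $\mathrm{Reg}^\kappa_T$ is nonnegative, since the opponent can play optimally. It is measurable, being a supremum of polynomials in $r$. The function $c$ is locally an infimum of continuous functions, so it is measurable too.

Suppose that the claim fails on a set of positive measure. Then, for some $a\ge0$ and $T_0$, the set
$$E=\big\{r\text{ regular}:\ 2\sqrt{c(r)}>a,\ \ \mathrm{Reg}^\kappa_T(r)\le aT/B\ \text{ for all }T\ge T_0\big\}$$
has positive measure. Choose $r^0\in E$ such that every neighborhood of $r^0$ meets $E$ in positive measure. Below, $Y,\Gamma,\Sigma_w,\varphi$ and $c$ refer to $r^0$. Fix a small $\delta>0$, which in this proof does not depend on $T$.

*Step 1: a hard subspace.* Let $w^*$ minimize $\varphi(w)+\sum_zw_z$ over $w\ge\delta$. By homogeneity, $\varphi(w)\ge c/\sum_zw_z$, so the minimum is at least $2\sqrt c$. Let $U$ be the maximizer constructed in Lemma 1 at $w^*$. Since $c>0$, it has at least one column, and $A=U^\top\Gamma U$ is positive definite.

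The convex function $\varphi_U$ has the same value and gradient as $\varphi$ at $w^*$. Hence $w^*$ also minimizes $\varphi_U(w)+\sum_zw_z$, and
$$\varphi_U(w)+\sum_{z\in Y}w_z\ge2\sqrt c\qquad\text{for all }w\ge\delta.\tag{4}$$
Extend $U$ by zero rows outside $Y$. Choose a ball of regular games around $r^0$ on which $U^\top\nabla^2V(r)U\succeq(1-\delta)A$ and $\sigma_z^2(r)\ge(1-\delta)\sigma_z^2(r^0)$ for all $z$. Let $E'$ be the part of $E$ in the concentric ball of half the radius.

*Step 2: a prior on $E'$.* By dilating any admissible density, choose $\pi$ with $\mathcal J(\pi)\preceq U^\top\Sigma_{\delta\mathbf 1}^{-1}U$. Let $\xi\sim\pi$. Translation is continuous in $L^1$ and $B\to\infty$, so
$$\int_{E'}\Pr\big(x+U\xi/\sqrt B\notin E'\big)\,dx\to0.$$
We can therefore choose $x_T\in E'$ such that $r=x_T+U\xi/\sqrt B$ lies outside $E'$ with probability $\varepsilon_T\to0$. For large $T$, this $r$ always lies in the larger ball.

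Use the opponent of Lemma 4 for the prior conditioned on $r\in E'$. Let $\mathbb E'$ refer to this conditioned prior, and let $\mathbb E$ refer to the unconditioned prior with the same opponent. Write $\bar r_t=x_T+U\bar\xi_t/\sqrt B$, and let $n_z$ be the expected number of queries of $z$ under $\mathbb E'$.

Expand $V(r)$ around $\bar r_t$. The linear term has mean zero, so
$$\mathbb E'[V(r)-V(\bar r_t)]\ge\frac{1-\delta}{2B}\,\mathbb E'\|\xi-\bar\xi_t\|_A^2.$$
The last term in Lemma 4 is $O(\sqrt{T/B})=o(T/B)$. Adding the price of the queries, using $E'\subseteq E$ and dividing by $T/B$, we get
$$a\ \ge\ \frac{1-\delta}{2T}\sum_{t=1}^T\mathbb E'\|\xi-\bar\xi_t\|_A^2+\frac1B\sum_zn_z-o(1).\tag{5}$$
In particular, $\sum_zn_z\le(a+1)B$ for large $T$.

*Step 3: the estimation error.* Choose $L=L_T\to\infty$ with $L\varepsilon_T\to0$. Stop the interaction as soon as the agent requests more than $LB$ queries, without answering that request. By Markov's inequality, this has probability $o(1)$ under both priors. Under the unconditioned prior, the expected number of answered queries of $z$ is at most $n_z+\varepsilon_TLB\le n_z+\delta B$.

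The likelihood of the stopped history depends on $\xi$ only through the answers. Its score is a sum of martingale differences. A query of $z$ contributes information $u_zu_z^\top/(B\sigma_z^2(r))$, where $u_z^\top$ is the corresponding row of $U$. Thus, with $w_z=n_z/B+2\delta$,
$$\mathbb E\,\mathcal I(\xi)+\mathcal J(\pi)\preceq(1-\delta)^{-1}U^\top\Sigma_w^{-1}U.$$
Apply (3) to the estimator that equals $\bar\xi_t$ if no stop occurs, and zero otherwise. All variables are bounded independently of $T$, and both the stopping and the conditioning affect events of probability $o(1)$. Therefore, uniformly in $t$,
$$\mathbb E'\|\xi-\bar\xi_t\|_A^2\ge2(1-\delta)\varphi_U(w)-o(1).$$
Substituting into (5) and using (4) gives $a\ge2(1-\delta)^2\sqrt c-2N\delta$. For small $\delta$, this contradicts $2\sqrt c>a$.

**Proof of Part 2.** For each rational $\lambda>0$, apply Part 1 with $B/\sqrt\lambda$ in place of $B$, so that $\kappa=\lambda T/B^2$. Discard the countably many null sets. Since $\mathrm{Reg}^\kappa_T\le\mathrm{Reg}_T+\kappa B^q_T$, the assumption on $B^q_T(r)$ gives
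$$\limsup_{T\to\infty}\frac BT\mathrm{Reg}_T(r)\ge2\sqrt{\lambda c(r)}-\lambda.$$
Let $\lambda\to c(r)$. ∎

### A.3 Proof of Proposition 3

Let $x$ and $x'$ be optimal strategies with $g=x_a-x'_a>0$ for some row $a$, and let $u$ be the indicator of that row. Use the uniform prior on $r\pm\varepsilon u$, where $\varepsilon=\alpha_0/\sqrt B$ and $\alpha_0$ is a small constant. Playing $x$ and $x'$, respectively, shows that
$$V(r+\varepsilon u)\ge V(r)+\varepsilon x_a,\qquad V(r-\varepsilon u)\ge V(r)-\varepsilon x'_a.$$
So the prior mean of the value is at least $V(r)+\varepsilon g/2$.

Against the opponent of Lemma 4, the two laws of the history have KL divergence $O(B\varepsilon^2)$. By Pinsker's inequality, their total variation distance is at most $g/4$ when $\alpha_0$ is small. Write $\bar r_t=r+\varepsilon\zeta_tu$. Then $\mathbb E|\zeta_t|$ is at most this distance, so $\mathbb EV(\bar r_t)\le V(r)+\varepsilon g/4$. By Lemma 4, one of the two games has regret at least $\varepsilon(gT/4-\sqrt{NT})$. ∎

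## B Upper Bounds

### B.1 Restricted Games

In the true game, $v^K\ge v$, and $v^K$ does not increase as $K$ grows. Call $K$ *sufficient* if $v^K(s_1)=v(s_1)$. Supersets of sufficient sets are then sufficient.

For fixed $P$ and $K$, the set of $r$ for which $K$ is sufficient is semialgebraic, so its boundary is null. We prove Theorem 2 for every regular $r$ that lies on none of these finitely many boundaries. Fix such a game $\theta$.

**Lemma 5.** *There is $\gamma>0$ with the following properties. If $K$ is not sufficient, then $v^K(s_1)\ge v(s_1)+2\gamma$. If $K$ is sufficient, then $Y\subseteq K$. In that case, let $\theta'$ be close enough to $\theta$ on $K$, with $\mathrm{supp}\,P'_z\subseteq\mathrm{supp}\,P_z$ for $z\in Y$. Then the game $\theta'$ restricted to $K$ satisfies:*

1. *Its path is $Y$, and each cell of $Y$ is visited with probability at least $\gamma$.*
2. *Its value is $f(\theta')$, and (2) holds with its own visit probabilities and state values.*
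3. *At each state of the path, every column outside the opponent's support concedes at least $\gamma$ more than the state value against the agent's optimal strategy.*

*Proof.* The first claim holds because there are finitely many sets $K$.

Let $K$ be sufficient, and let $s$ be a state of the path, in layer $h$, with $v^K(s)=v(s)$. Let $x,y$ be the optimal strategies of $Q_s$, with supports $I,J$. Since $Q^K_s\ge Q_s$, every optimal strategy of the opponent in $Q_s^K$ is also optimal in $Q_s$, so it equals $y$. Thus $x^\top Q_s^Ky\le v(s)=x^\top Q_sy$, and the two matrices agree on $I\times J$.

All entries of $Q_s$ are less than $H-h+1$. Hence the cells of $I\times J$ belong to $K$, and $v^K=v$ at their successors. Starting from $s_1$, this argument covers the whole path.

Columns outside $J$ remain strictly worse in $Q_s^K$, because entries have only increased. Suppose that a row $a\notin I$ earned exactly $v(s)$ against $y$ in $Q_s^K$. Then some cell $(s,a,b)$ with $b\in J$ belongs to $K$. Raise its reward slightly. This changes neither the equilibrium nor the values on the path of the unrestricted game. By our choice of $r$, the set $K$ remains sufficient. By the argument above, $y$ still holds row $a$ to $v(s)$, which is a contradiction.

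So all rows outside $I$ and columns outside $J$ are strictly worse, and $Q^K_s$ has the same invertible bordered matrix as $Q_s$. It is therefore regular, with the same solution. The three properties follow by backward induction along the path, as in Appendix A.1. ∎

### B.2 Proof of Theorem 2

The number of queries in Part 1 is at most $N\bar k+(1-N\delta)B\le B$.

For the regret, take $T$ large. Below, $C$ denotes constants that depend only on the game, and all estimates are uniform over opponents. By the choice of parameters,
$$\delta\to0,\qquad B\ge\delta^{-20},\qquad T/B\ge\delta^{-20}\ln B.\tag{6}$$

**The good event.** Give each cell an i.i.d. sequence of samples, of which the $j$-th is used at the $j$-th visit. Let $\mathcal G$ be the event that $\|\hat\theta^k_z-\theta_z\|_\infty\le\rho$ for all $z$ and all powers of two $k\ge m$. By Hoeffding's inequality, each coordinate fails at a given $k$ with probability at most $2B^{-2k/m}$. Hence $\Pr(\mathcal G^c)=O(B^{-2})$.

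Let $\mathcal G_t\supseteq\mathcal G$ be the event that the coarse estimates of the cells known at the start of episode $t$ are within $\rho$ of the truth. This event is determined by the past. On $\mathcal G_t$, the known cells have $\mathrm{supp}\,\tilde P_z=\mathrm{supp}\,P_z$, the true model belongs to $\Theta$, and $\theta_t$ is within $3\rho$ of $\theta$ on $K$. If, in addition, $K$ is sufficient, then $\hat Y=Y$ by Lemma 5.

**The regret of one episode.** Set $X_t=-\gamma$ if $K$ is not sufficient in episode $t$. Otherwise, set
$$X_t=v(s_1)-v_t(s_1)+\sum_{z\in Y}\chi_t(z)\,\big\langle\theta_{t,z}-\theta_z,\,(1,v_t)\big\rangle.$$
We always have $|X_t|\le C$. On $\mathcal G_t$ we have $X_t\le C\rho$, since values are Lipschitz in the model. Say that an episode *exits* if it visits an unknown cell.

**Lemma 6.** *On $\mathcal G_t$, the conditional expected regret of episode $t$ is at most the conditional expectation of $X_t+H\cdot\mathbf 1\{\text{exit}\}$.*

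*Proof.* Replace the payoff of the episode by its payoff in the true game restricted to $K$. This adds at most $H\cdot\mathbf 1\{\text{exit}\}$. Let $Q_t(z)$ denote the matrix entries of the working model. By telescoping, $v_t(s_1)$ minus the restricted payoff has the same conditional expectation as
$$\sum_h\big[v_t(s_{t,h})-Q_t(z_{t,h})\big]+\sum_{z\in K}\chi_t(z)\big\langle\theta_{t,z}-\theta_z,(1,v_t)\big\rangle,$$
where the first sum runs up to and including the exit step, if there is one.

Given the past and the opponent's current action, each term of the first sum has nonpositive expectation. Each term of the second sum is $O(\rho)$. If $K$ is not sufficient, then $v_t(s_1)\ge v(s_1)+2\gamma-C\rho$, and the claim follows.

Suppose that $K$ is sufficient, and let $\mathcal D$ be the event that the episode visits a cell outside $Y$. At the first such cell, the state is on the path and the agent's action is in its equilibrium support. So the opponent has left its own support. By Lemma 5, the first sum has expectation at most $-\gamma\Pr(\mathcal D)$. The cells outside $Y$ contribute at most $C\rho\Pr(\mathcal D)$ to the second sum, which is less than $\gamma\Pr(\mathcal D)$. ∎

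At most $Nm$ episodes exit, and $m=O(\delta^{-10}\ln B)=o(T/B)$ by (6). Therefore, against any opponent, the expected regret is at most
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t=1}^TX_t\Big]+o(T/B).\tag{7}$$

**The regret of one block.** Consider a run of Ascent with $Y'=Y$ during which $K$ is sufficient. Let $q(\theta')=\frac12(\theta'-\hat\theta)^\top D(\theta'-\hat\theta)$. In the next lemma, the term $-\gamma\tau$ is the surplus that the agent earns when a cell of the path is withheld.

**Lemma 7.** *Suppose that $\mathcal G$ holds, that $f-q$ is concave on $\Theta$, and that $\|g_t-D(\theta_t-\hat\theta)\|\le\Lambda$ throughout the run. Let $\theta'$ be obtained from $\theta$ by raising the reward of one cell $z\in Y$ by $\tau\in[0,\rho]$. If the run lasts $L$ episodes, then*
$$\sum_tX_t\le\frac{\|\theta'-\hat\theta\|^2}{2\eta}+L\Big(q(\theta')+\frac{\eta\Lambda^2}2-\gamma\tau\Big)+\tau\sum_t\chi_t(z).$$
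*This holds on every sample path, simultaneously for all $z$ and $\tau$.*

*Proof.* We have $\theta'\in\Theta$. Expanding $\|\theta_{t+1}-\theta'\|^2$ and using that projections are nonexpansive gives the bound of Zinkevich (2003):
$$\sum_t\big\langle g_t-\nabla q(\theta_t),\,\theta'-\theta_t\big\rangle\le\frac{\|\theta'-\hat\theta\|^2}{2\eta}+\frac{L\eta\Lambda^2}2.$$
Let $\psi_t(z)=\chi_t(z)(1,v_t)$. By Lemma 5, $g_t=\nabla f(\theta_t)-\psi_t$ and $X_t=f(\theta)-f(\theta_t)+\langle\psi_t,\theta_t-\theta\rangle$. By concavity, each term on the left is at least
$$(f-q)(\theta')-(f-q)(\theta_t)-\langle\psi_t,\theta'-\theta_t\rangle\ \ge\ X_t+\gamma\tau-q(\theta')-\tau\chi_t(z).$$
Here we used $q(\theta_t)\ge0$ and $f(\theta')\ge f(\theta)+\gamma\tau$. ∎

We now bound the sum in (7), distinguishing two cases.

**Case I: $K$ is not sufficient at the design step.** Then $K$ was not sufficient in any of the first $n$ episodes. On $\mathcal G$,
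$$\sum_tX_t\le-\gamma\delta^4T+C\delta^5T\le-\gamma\delta^4T/2.\tag{8}$$

**Case II: $K$ is sufficient at the design step.** Then $Y^\circ=Y$ on $\mathcal G$. Episodes in which $K$ is not sufficient contribute negatively, so we discard them.

*Pilot blocks.* Each value of $k$ is used in at most $N+1$ of the remaining blocks. Let $e_k=\sum_{z\in Y}\|\hat\theta^k_z-\theta_z\|^2$. Then $\mathbb Ee_k\le2N/k$, and $e_k\le C\rho^2$ on $\mathcal G$. Since $D=I/\delta$, the function $f-q$ is concave on $\Theta$. Since $\|\theta_t-\hat\theta^k\|=O(\rho)$, we may take $\Lambda=O(1)$.

In each such block, some cell $z\in Y$ is visited at most $\ell_k$ times, where $\ell_k=2k$ for $k<\bar k$ and $\ell_{\bar k}=2n$. Otherwise, $k$ would have increased or the final block would have begun. Apply Lemma 7 to this cell, with
$$\tau=\frac2\gamma\Big(\frac{e_k}\delta+\frac{\Lambda^2}{2k}\Big)=O(\delta^9)\le\rho.$$
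We have $q(\theta')\le(e_k+\tau^2)/\delta$ and $\tau^2/\delta\le\gamma\tau/2$, so the coefficient of $L$ is nonpositive. Hence, however long the opponent makes the block, it contributes at most
$$k(e_k+\tau^2)+\tau\ell_k\le\frac{C\ell_k}{\delta}\Big(e_k+\frac1k\Big).$$
Summing over $k$ and taking expectations, all pilot blocks contribute at most
$$\frac C\delta\Big(\ln B+\frac n{\bar k}\Big)=O\Big(\frac{\ln B}\delta+\frac{\delta^2T}B\Big)=o(T/B).\tag{9}$$

*The design.* Condition on the history up to the design step, and suppose that Case II and $\mathcal G_{n+1}$ hold. Both are determined by this history. The estimated Hessian and variances are within $O(\rho)$ of the true ones. Hence $\hat\varphi=\varphi+O(\rho/\delta)$ uniformly over $w\ge\delta$. Every positive allocation of total mass less than one is eventually feasible, so the chosen $w$ satisfies $\hat\varphi(w)\le c+o(1)$. With $D_r=\hat D+\delta^2I$, this gives
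$$\tfrac12\mathrm{tr}(D_r\Sigma_w)\le(1+O(\rho))\,\hat\varphi(w)+N\delta\le c+o(1).\tag{10}$$
Since $w$ is bounded and $D_r\succeq0$, it follows that $\|D_r\|=O(1)$.

*The final block.* Take a direction within $\Theta$, with reward part $u$ and transition part $p$. At any point of $\Theta$, the second derivative of $f$ in this direction is at most
$$u^\top\hat\Gamma u+C\rho\|u\|^2+C\|u\|\|p\|+C\|p\|^2\le u^\top D_ru+\delta^{-3}\|p\|^2.$$
Here we used $\hat D\succeq\hat\Gamma$ and $C\|u\|\|p\|\le\frac{\delta^2}2\|u\|^2+\frac{C^2}{2\delta^2}\|p\|^2$. So $f-q$ is concave on $\Theta$. Lemma 7, with $\tau=0$ and $\Lambda=O(\delta^{-3})$, bounds the contribution of this block by
$$T\,q(\theta)+\tfrac12\sqrt{BT}\,\|\theta-\hat\theta\|^2+C\delta^{-6}\sqrt{T/B}.\tag{11}$$

Define $\hat\theta=(\hat r,\hat P)$ from the sample sequences, whether or not the collection is ever completed. Expression (11) is nonnegative, so it remains a valid bound if the final block never begins. For the same reason, we may replace $\mathbf 1_{\mathcal G}$ by $\mathbf 1_{\mathcal G_{n+1}}$ when taking its expectation.

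The samples that form $\hat\theta$ are independent of the history on which we conditioned. Thus, conditionally, $\mathbb E\|\theta-\hat\theta\|^2=O(1/(\delta B))$ and
$$\mathbb E\,q(\theta)\le\sum_{z\in Y}\frac{(D_r)_{zz}\,\sigma_z^2}{2\lfloor w_zB\rfloor}+\frac N{2\delta^3n}.$$
By (10) and (6), the conditional expectation of (11) is at most
$$(c+o(1))\frac TB+O(\delta^{-7})+O\big(\delta^{-6}\sqrt{T/B}\big)=(c+o(1))\frac TB.$$
Together with (7), (8) and (9), this proves Part 1.

**Proof of Part 2.** The queries now cost at most $(N\delta+\sum_zw_z)\,T/B=O(T/(\delta B))$. In Case I, this is covered by the surplus in (8). On $\mathcal G^c$, it contributes $o(T/B)$ in expectation.

In Case II, the same design argument and the homogeneity of $\varphi$ give
$$\hat\varphi(w)+\sum_zw_z\le\inf_{w'>0}\Big\{\varphi(w')+\sum_zw'_z\Big\}+o(1)=2\sqrt c+o(1).$$
In particular, $w$ is bounded, and the analysis of the blocks is unchanged. The blocks contribute $(\hat\varphi(w)+o(1))\,T/B$, and the queries cost $(\sum_zw_z+o(1))\,T/B$. Since $T/B=\sqrt{\kappa T}$, the total is at most $(2\sqrt c+o(1))\sqrt{\kappa T}$. ∎
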